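\documentclass[12pt]{article}
\usepackage{amsmath,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\def\E{\mathbf E}
\def\M{\mathcal M}
\def\J{\mathcal J}
\def\Risk{\mbox{\tt Risk}}
\def\ctr{\mbox{\tt ctr}}
\def\loc{\mbox{\tt loc}}
\def\tr{\mathrm{tr}}
\newcommand{\iid}{\stackrel{iid}{\sim}}

\begin{document}
\pagestyle{plain}

\title{\Large \bf The Price of Euclidean Representation \\ for Subsequent Inference \\ on Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifold learning prepares a network for inference by placing its vertices in $\Re^d$. We determine how much accuracy this step must sacrifice, however it is performed. Suppose that the latent positions of a random dot product graph lie on a closed $p$-dimensional manifold $\M$. We identify a topological invariant $\kappa=\kappa(\M,d)$ that governs three problems. At a fixed tolerance, the optimal risk has exact order $\rho^\kappa$ for nominating the $\rho$-neighbors of a vertex, $N^{-\kappa/2}$ for simultaneous $2$-sample testing with $N$ auxiliary vertices, and $L^{-\kappa}$ for reconstructing latent positions under a Lipschitz bound $L$. The lower bounds hold for oracles that know $\M$. A semisupervised rule that does not know $\M$ attains the first two. We prove that $\kappa=\lceil d/2\rceil$ for every manifold whenever $d<p$, and more generally until $d$ reaches a threshold set by the Stiefel--Whitney classes of $\M$. Below that threshold, every second dimension contributes nothing to the rate, and rules that omit the embedding are exponentially more accurate.
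\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{intro}

A network records which pairs of units in a population are connected. Much of network analysis begins by trading these records for coordinates. Once each vertex has become a point in $\Re^d$, one can plot the vertices, search for neighbors, and apply the methods of multivariate statistics. Latent position models \cite{hoff} justify the trade by supposing that the vertices had coordinates all along. In a random dot product graph (RDPG, \cite{young}), these coordinates lie in $\Re^q$ and their inner products are the edge probabilities.

Athreya and coauthors \cite{lsm} developed inference for latent positions confined to a curve. Trosset, Gao, Tang, and Priebe \cite{curve} learned the curve by Isomap \cite{isomap}, then tested hypotheses by comparing distances in the learned representation with a critical value. Recently, Trosset and Priebe \cite{source} allowed an unknown support manifold $\M$ of any dimension $p$. Their rules use $N$ auxiliary vertices to approximate Riemannian distance, embed the approximations in $\Re^d$, and act on the resulting configuration. They gave conditions under which the risk converges to that of an oracle that embeds the true distances. Two questions remain. How good can any $d$-dimensional representation be? And, as they asked, can a rule that bypasses the Euclidean representation do better?

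We answer both questions for three problems that require near vertices to be distinguished from distant ones. In each, the optimal risk is an exact power of the relevant resolution, and the exponent is the same topological invariant $\kappa(\M,d)$. If $d<p$, then
\[
\kappa(\M,d)=\lceil d/2\rceil
\]
whatever the manifold. For example, let $p\geq5$, and ask that the $\rho$-neighbors of each vertex be placed closer to it than every vertex beyond a fixed small distance $\delta$. In a large sample, the best configurations in one or two dimensions fail for a fraction of order $\rho$ of the vertices. The best configurations in three or four dimensions fail for a fraction of order $\rho^2$. The lower bounds apply to all configurations, hence to every embedding algorithm. For $d\geq p$ the exponent depends on $\M$, and we compute it for all surfaces and for several families in higher dimensions.

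Venna and coauthors \cite{venna} proposed judging dimension reduction by the neighbors that it misses and invents. Lui and coauthors \cite{lui} showed that continuous maps to lower dimensions cannot avoid both errors, and bounded the precision of Lipschitz maps. Topological failures of autoencoders were studied in \cite{batson}. Kvalheim and Sontag \cite{kvalheim} proved that, if $d\geq p$, these failures can be confined to a set of arbitrarily small measure. Theorem~\ref{thm:recon} supplies the sharp rate, and it also covers $d<p$. For typical time-delay embeddings, self-intersections lead to error bounds whose exponent is essentially $d-p$ \cite{schroer,baranski}. Our exponent is larger for every $d<2p$.

The closest antecedent of the number $\lceil d/2\rceil$ is due to Matou\v{s}ek \cite{matousek}, who sampled van Kampen--Flores complexes to obtain $n$-point metric spaces that need distortion of order at least $n^{1/\lceil d/2\rceil}$ in $\Re^d$. That result concerns the worst pair of points in a specially built space. Ours concern the frequency of errors on an arbitrary manifold, and the upper and lower bounds match. The other tools that we borrow are identified in Section~\ref{order}.

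Section~\ref{rdpg} describes the model and Section~\ref{infer} states the three problems. Section~\ref{order} computes $\kappa$ and derives the optimal risks. Section~\ref{discuss} considers implications and limitations. Appendix~A collects the standard topology that we use.

\section{Random Dot Product Graphs}
\label{rdpg}

\begin{defn}[RDPG]
Let $x_1,\ldots,x_k\in\Re^q$ have pairwise inner products in $[0,1]$. The random dot product graph with these latent positions joins each pair of vertices $i<j$ independently with probability $x_i^\top x_j$.
\end{defn}

Throughout, the latent positions lie on a smooth, compact, connected manifold $\M\subset\Re^q$ without boundary, of dimension $p\geq1$. We assume that $\M$ spans $\Re^q$ and that $0<x^\top y<1$ for all $x,y\in\M$. These two conditions do not restrict the topology, as one can always shrink and translate an embedded manifold and pass to its span. Let $\Delta$ denote Riemannian distance. Let $\pi$ denote the nearest point projection onto $\M$, which is smooth on a tubular neighborhood of $\M$.

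Fix a probability measure $P$ on $\M$ whose density with respect to volume is bounded away from zero and infinity. A Riemannian ball of radius $\eta\leq1$ then has probability of exact order $\eta^p$. As in \cite{source}, the graph contains $n$ vertices of interest, with latent positions $\ell_1,\ldots,\ell_n$. It also contains $N$ auxiliary vertices, with latent positions $m_1,\ldots,m_N\iid P$ drawn independently of the $\ell_i$.

Our problems involve a tolerance $\delta>0$, which we always assume to be less than a positive number that depends only on $\M$ and $d$. In particular,
\begin{equation}
\Delta(x,y)\geq\delta \quad\text{implies}\quad \|x-y\|\geq\delta/2 .
\label{eq:chord}
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they may depend on $\M$, $P$, $d$, and $\delta$, but on nothing else.

We estimate latent positions by the least squares extension of adjacency spectral embedding (ASE) studied in \cite{levin}.

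\begin{defn}[out-of-sample ASE]
Let $A_0$ be the adjacency matrix of the first $\lceil N/2\rceil$ auxiliary vertices. Let the diagonal matrix $S^2$ contain its $q$ largest eigenvalues, and let the columns of $V$ be corresponding orthonormal eigenvectors. Any other vertex, whose edges to these vertices are recorded in the 0-1 vector $a$, receives the estimate $\hat{x}=S^{-1}V^\top a$. Set $\hat{x}=0$ if $S^2$ is not positive definite.
\end{defn}

\begin{lemma}
Fix $\epsilon\in(0,1)$. Condition on $A_0$ and its latent positions. Outside an event of probability at most $Ce^{-cN}$, there exist a matrix $W$ and an orthogonal matrix $O$ with $\|W-O\|\leq\epsilon$ such that any other vertex with latent position $x$ satisfies
\begin{equation}
\Pr\left(\|\hat{x}-Wx\|>t\right)\leq Ce^{-cNt^2}\quad\text{for all }t>0.
\label{eq:tail}
\end{equation}
The constants may depend on $\epsilon$.
\label{lm:ase}
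\end{lemma}

\subparagraph{Proof}
Let $X$ be the latent position matrix of $A_0$. Because $\E\, m_1m_1^\top$ is positive definite, Hoeffding's inequality shows that the eigenvalues of $X^\top X$ exceed $cN$, except with exponentially small probability. For any fixed $\epsilon'>0$, the same inequality and a net of the unit sphere give $\|A_0-XX^\top\|\leq\epsilon'N$, with the same kind of exception. If $\epsilon'$ is small, then $\|S^{-1}\|^2\leq C/N$. Setting $W=S^{-1}V^\top X$, we find that
\[
WW^\top-I=S^{-1}V^\top\left(XX^\top-A_0\right)VS^{-1}
\]
has norm at most $C\epsilon'$, and the polar decomposition of $W$ supplies $O$. Finally, $\hat{x}-Wx=S^{-1}V^\top(a-Xx)$, and Hoeffding's inequality applied to each coordinate gives (\ref{eq:tail}).
\hfill $\Box$

\section{Euclidean Inference on RDPGs}
\label{infer}

The rules in \cite{source} represent the vertices of interest by points $z_1,\ldots,z_n\in\Re^d$, then act on their interpoint distances. We allow far more general ways of choosing the points, but we must say something about how they are used. Otherwise one could partition $\M$ into small cells and send cell $i$ to $2^i\in\Re$. Every nonzero distance would then identify a pair of cells, and the representation would be a code with no geometric meaning. Our first two problems require small distances to be read as evidence of proximity. The third allows any reading that is stable.

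\begin{enumerate}

\item {\em Vertex nomination.} Let $\ell_1,\ldots,\ell_n\iid P$ and $0<\rho\leq\delta/4$. In the spirit of \cite{fishkind}, we seek vertices that resemble vertex $i$ by listing all vertices in order of their distance from $z_i$. An {\em inversion}\/ is a triple $(i,j,l)$, possibly with $j=i$, for which
\[
\Delta(\ell_i,\ell_j)\leq\rho,\qquad \Delta(\ell_i,\ell_l)\geq\delta,\qquad \|z_i-z_l\|\leq\|z_i-z_j\| .
\]
In that case vertex $i$ is {\em misranked}. The loss is the fraction of misranked vertices. The configuration may depend in any way on the entire graph, and even on the true latent positions. All three embedding strategies in \cite{source} are included.

\item {\em Two-sample testing.} Let $n=2$. Either $\ell_1=\ell_2$ or $\Delta(\ell_1,\ell_2)\geq\delta$, and we must decide which. Let $a_1,a_2\in\{0,1\}^N$ record the edges from the two vertices to the auxiliary vertices. A {\em distance rule}\/ chooses $f:\{0,1\}^N\rightarrow\Re^d$ and declares equality if and only if
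\[
\|f(a_1)-f(a_2)\|\leq1 .
\]
Any other critical value can be absorbed into $f$. The choice of $f$ may depend on $\M$, on $P$, and on the {\em auxiliary information}, meaning $m_1,\ldots,m_N$, the edges among the auxiliary vertices, and external randomization. For example, an oracle might project each estimated position onto $\M$ and apply an embedding function of minimal stress.

If $(\ell_1,\ell_2)$ has distribution $J$, let $\Risk_N(J)$ denote the probability of error, conditional on the auxiliary information. Let $\J$ denote the set of $J$ that obey the stated dichotomy and have both marginals equal to $P$. Then $\sup_{J\in\J}\Risk_N(J)$ is the guarantee that one learned representation offers simultaneously for all ways of pairing typical vertices.

\item {\em Stable reconstruction.} An embedding function $f:\M\rightarrow\Re^d$ preserves the information needed for every decision problem if latent positions can be recovered from it. Following \cite{cohen}, we require both the embedding and the recovery to be Lipschitz. Define
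\[
R(L)=\inf P\left\{x:\|g(f(x))-x\|>\delta\right\},
\]
where the infimum is over $f:\M\rightarrow\Re^d$ and $g:\Re^d\rightarrow\Re^q$ whose Lipschitz constants have product at most $L$. The constraint on $f$ is the kind imposed by the Approximate Lipschitz Embedding oracle in \cite{source}.

\end{enumerate}

The first two problems are easy if one omits the reduction to $\Re^d$. By Lemma~\ref{lm:ase} and (\ref{eq:chord}), the dissimilarities $\|\hat\ell_i-\hat\ell_j\|$ are below $3\delta/8$ for all near pairs and above it for all distant pairs, except with probability $Cne^{-cN}$. Any larger error is therefore the price of the representation. The following quantity determines that price.

\begin{defn}[obstacle, order]
Let $K$ be a finite simplicial complex, $g:K\rightarrow\M$ a continuous map, and $\gamma>0$. The triple $(K,g,\gamma)$ is an obstacle if, for every continuous $F:K\rightarrow\Re^d$, there exist $a,b\in K$ with
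\[
F(a)=F(b)\quad\text{and}\quad\Delta(g(a),g(b))\geq\gamma .
\]
The order $\kappa=\kappa(\M,d)$ is the least dimension of $K$ in any obstacle. If there is no obstacle, then $\kappa=\infty$.
\end{defn}

For example, the complete graph on five vertices, drawn on $\M$ without crossings, is an obstacle for $d=2$. If $g'$ is uniformly within $\eta<\gamma/2$ of $g$, then $(K,g',\gamma-2\eta)$ is also an obstacle, so we may always take $g$ to be Lipschitz. By uniform continuity, homeomorphic manifolds have the same order.

\section{Exact Order}
\label{order}

The analysis has three parts. \\

{\bf 1}. Calculation of $\kappa$. We refine the classical relation between pairs of points and Stiefel--Whitney classes, due to Wu \cite{wu} and Haefliger \cite{haefliger61}, so that it applies to maps defined only on a skeleton of $\M$. The dimension count is the one that underlies the constraint method for van Kampen--Flores theorems \cite{gromov,bfz}. \\

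{\bf 2}. Measurement of the set on which a representation fails. An averaging argument, in the manner of Federer and Fleming \cite{ff}, shows that this set cannot be small. A matching construction combines shifted grids, as in dimension theory \cite{ostrand}, with the usual map to the nerve of a covering. \\

{\bf 3}. Passage to risks. Configurations and distance rules have no continuity properties. We show that those with small risk can nevertheless be averaged to produce continuous maps that separate distant points.

\subsection{Of the obstacles}

All cohomology has coefficients modulo $2$. Let $\bar{w}_i\in H^i(\M)$ denote the dual Stiefel--Whitney classes of $\M$, and set
\[
r=\max\{i:\bar{w}_i\neq0\}.
\]
Then $0\leq r<p$. See Appendix~A for the facts (A1)--(A4) cited below.

\begin{theorem}
The order $\kappa=\kappa(\M,d)$ has the following properties.
\begin{itemize}
\item[(a)] Either $\lceil d/2\rceil\leq\kappa\leq p$ or $\kappa=\infty$.
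\item[(b)] If $d<p+r$, and in particular if $d<p$, then $\kappa=\lceil d/2\rceil$.
\item[(c)] Let $d=p+r$ and $d/2\leq k\leq p$. If $\bar{w}_r uv\neq0$ for some $u\in H^{p-k}(\M)$ and $v\in H^{k-r}(\M)$, then $\kappa\leq k$. This condition always holds for $k=p$.
\item[(d)] If $\M$ embeds in $\Re^d$, then $\kappa=\infty$. If $\M\setminus Z$ embeds in $\Re^d$, where $Z$ is a compact smooth submanifold of codimension $j$, then $\kappa\geq j$.
\end{itemize}
\label{thm:order}
\end{theorem}

\subparagraph{Proof}
A complex of dimension $k$ embeds in $\Re^{2k+1}$, so an obstacle has $2k\geq d$. If $(K,g,\gamma)$ is an obstacle, then so is $(\M,\mathrm{id},\gamma)$ for any triangulation of $\M$. This proves (a). The first claim in (d) follows by composing $g$ with the embedding. For the second, general position allows a map from a complex of dimension less than $j$ to be moved off $Z$ by an arbitrarily small perturbation, after which we compose as before.

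For (b) and (c), let $k\geq d/2$ be an integer and suppose that $\kappa>k$. Fix $t>0$ less than the injectivity radius of $\M$, and set
\[
U=\{(x,y)\in\M\times\M:\Delta(x,y)\geq t\}.
\]
Let $\tau$ exchange the two coordinates. Triangulate $\M$ smoothly by simplices of diameter at most $t/4$, and let $K$ be the $k$-skeleton. Let $U'$ be the union of the closed product cells $\sigma\times\sigma'$ that meet $U$. Then $\Delta\geq t/2$ on $U'$, and $\tau$ permutes the cells of $U'$ freely.

The inclusion of $K$ is not an obstacle, so some continuous $F:K\rightarrow\Re^d$ separates all pairs at distance at least $t/2$. The odd map $F(x)-F(y)$ has no zero on $U'\cap(K\times K)$, so $\omega^d$ vanishes there by (A2). Hence $\omega^d\in H^d_\tau(U')$ is represented by a $\tau$-invariant cellular cocycle $\xi$ that vanishes on every cell with $\dim\sigma\leq k$ and $\dim\sigma'\leq k$.

Because $d+1\leq2k+1$, no cell of dimension $d$ or $d+1$ has both $\dim\sigma>k$ and $\dim\sigma'>k$. Let $\xi_1$ be the part of $\xi$ on cells with $\dim\sigma>k$. Then $\xi=\xi_1+\tau^*\xi_1$. The coboundary of $\xi_1$ is supported on cells with $\dim\sigma>k$, and that of $\tau^*\xi_1$ on cells with $\dim\sigma'>k$. These coboundaries have disjoint supports and sum to zero, so $\xi_1$ is itself a cocycle. Thus $\omega^d=\tr[\xi_1]$ on $U'$, and $\xi_1$ vanishes on $U'\cap(K\times\M)$.

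By (A4), the restriction of $[\xi_1]$ to $U$ extends to some $\zeta\in H^d(\M\times\M)$. The class $\omega^d-\tr\,\zeta$ vanishes on $U$, so
\begin{equation}
\omega^d-\tr\,\zeta=\iota_\tau(\alpha)\quad\text{for some }\alpha\in H^*(\M)[\omega].
\label{eq:gysin}
\end{equation}
Restrict (\ref{eq:gysin}) to the diagonal, where transfers vanish by (A3). We obtain $\omega^d=\alpha\sum_i w_i\omega^{p-i}$. In the ring $H^*(\M)[\omega,\omega^{-1}]$, the unique solution is
\begin{equation}
\alpha=\sum_{i=0}^r\bar{w}_i\,\omega^{d-p-i}.
\label{eq:alpha}
\end{equation}
But $\alpha$ is a polynomial in $\omega$, so $d\geq p+r$. Taking $k=\lceil d/2\rceil$ and using (a), we obtain (b).

Now let $d=p+r$. Forgetting the action in (\ref{eq:gysin}) sets $\omega=0$ and yields
\begin{equation}
\zeta+\tau^*\zeta=\iota(\bar{w}_r).
\label{eq:forget}
\end{equation}
The class $\zeta$ vanishes on $U\cap(K\times\M)$. By (A4), its restriction to $K\times\M$ is therefore the image of a class in $H^r(K)$. Because $r<d/2\leq k$, that class is the restriction of some $\beta\in H^r(\M)$. Replace $\zeta$ with $\zeta-\iota(\beta)$. This preserves (\ref{eq:forget}), as $\iota(\beta)$ is $\tau$-invariant, and now $\zeta$ vanishes on $K\times\M$.

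Restriction from $H^j(\M)$ to $H^j(K)$ is injective for $j\leq k$, so every K\"unneth component of $\zeta$ has first degree greater than $k$. Classes $u$ and $v$ as in (c) both have degree at least $p-k$. It follows that $\zeta\cdot(u\times v)=0$ and $\tau^*\zeta\cdot(u\times v)=0$. By (\ref{eq:forget}) and (A4), $\bar{w}_ruv=0$. This is the contrapositive of the first claim in (c). For $k=p$, take $u=1$ and obtain $v$ from Poincar\'e duality.
\hfill $\Box$

\bigskip

The same calculation recovers a classical fact \cite{wu,haefliger61} that we will need.

\begin{cor}
If $d\leq p+r$, then every continuous map $G$ from the $d$-skeleton of $U'$ to $\Re^d$ that satisfies $G(y,x)=-G(x,y)$ has a zero.
\label{cor:odd}
\end{cor}

\subparagraph{Proof}
Otherwise $\omega^d$ vanishes on the $d$-skeleton, hence on $U'$, hence on $U$. Then (\ref{eq:gysin}) holds with $\zeta=0$. Equation (\ref{eq:alpha}) forces $d=p+r$, and (\ref{eq:forget}) contradicts the injectivity of $\iota$.
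\hfill $\Box$

\bigskip

Theorem~\ref{thm:order} determines $\kappa(\M,d)$ for every $d$ in the following cases, which include all surfaces.

\begin{center}
\small
\begin{tabular}{l|c|c|c}
$\M$ & $d<p$ & $d=p$ & $d>p$ \\ \hline
sphere $S^p$ & $\lceil d/2\rceil$ & $p$ & $\infty$ \\
$S^a\times S^b$, $1\leq a\leq b$ & $\lceil d/2\rceil$ & $b$ & $\infty$ \\
torus of dimension $p$ & $\lceil d/2\rceil$ & $\lceil p/2\rceil$ & $\infty$ \\
orientable surface, genus $\geq1$ & $1$ & $1$ & $\infty$ \\
nonorientable surface & $1$ & $1$ & $2$ if $d=3$, else $\infty$ \\
$\mathrm{RP}^p$, $p=2,4,8,\ldots$ & $\lceil d/2\rceil$ & $p/2$ & $\lceil d/2\rceil$ if $d<2p$, else $\infty$
\end{tabular}
\end{center}

The manifolds in the first four rows embed in $\Re^{p+1}$ and have $r=0$. At $d=p$, their upper bounds come from (c). The lower bounds come from (a), or from (d) with $Z$ a point of $S^p$ or a copy of $S^a$ in $S^a\times S^b$. The last two rows have $r=p-1$, so (a)--(c) cover every $d<2p$.

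\subsection{Of the exceptional sets}
\label{sets}

We first show that one cannot evade an obstacle by ignoring a small part of $\M$.

\begin{lemma}
Suppose that $\kappa<\infty$. There exist $\gamma,c_0>0$, depending only on $\M$ and $d$, with the following property. Let $0<\eta\leq\gamma$, and let $B\subset\M$ be covered by at most $c_0\gamma^{-\kappa}\eta^{\kappa-p}$ balls of radius $\eta$. Then every continuous $F:\M\setminus B\rightarrow\Re^d$ takes the same value at two points at distance at least $\gamma$. If $d<p$, then one $c_0$ serves for all sufficiently small $\gamma$.
\label{lm:avoid}
\end{lemma}

\subparagraph{Proof}
Choose an obstacle $(K,g,3\gamma)$ with $\dim K=\kappa$ and $g$ Lipschitz. Set $g_T(a)=\pi(g(a)+T)$, where $T$ is uniform on a small ball about the origin of $\Re^q$. If the ball is small enough, then the $g_T$ are uniformly Lipschitz and each $(K,g_T,\gamma)$ is an obstacle.

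The preimage under $\pi$ of a ball of radius $\eta$ has volume at most $C\eta^p$. Hence any fixed $a\in K$ is sent into such a ball with probability at most $C\eta^p$. The complex $K$ has an $\eta$-net with at most $C\eta^{-\kappa}$ points. If $g_T(K)$ meets a given ball of radius $\eta$, then some point of the net is sent into the concentric ball of radius $C\eta$. That event has probability at most $C\eta^{p-\kappa}$. For small $c_0$, a union bound yields a value of $T$ for which $g_T(K)$ misses $B$. Applying the definition of an obstacle to $F\circ g_T$ proves the first claim.

If $d<p$, then $\kappa(S^p,d)=\kappa<p$ by Theorem~\ref{thm:order}. A Lipschitz obstacle of this dimension omits a point of $S^p$. Stereographic projection and rescaling turn it into a Lipschitz map $g_0:K\rightarrow\Re^p$ that is an obstacle with Euclidean separation $1$. Let $\psi$ be a bi-Lipschitz chart of $\M$, defined on the ball of radius $2$ in $\Re^p$, and let $T$ be uniform on the unit ball. For a suitable constant $C'$ and every small $\gamma$, the map $g_T=\psi(T+C'\gamma g_0)$ is an obstacle with separation $\gamma$ and Lipschitz constant at most $C\gamma$. An $(\eta/\gamma)$-net of $K$ now suffices. A given ball is therefore met with probability at most $C(\gamma/\eta)^\kappa\eta^p$, where $C$ does not depend on $\gamma$.
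\hfill $\Box$

\bigskip

Henceforth we require $2\delta\leq\gamma$. Let $B^\eta$ denote the open $\eta$-neighborhood of $B$. By considering a maximal $\eta$-separated subset of $B$, we see that
\begin{equation}
B\text{ is covered by at most }C\eta^{-p}P(B^\eta)\text{ balls of radius }\eta .
\label{eq:cover}
\end{equation}

We next construct a semisupervised representation whose exceptional set is as small as Lemma~\ref{lm:avoid} permits. It uses $q$, $d$, and $\delta$, but not $\M$, $p$, or $\kappa$. Set $h=\delta/50$ and $s=h/\sqrt{q}$.

\begin{enumerate}

\item Let $Y$ be the set of estimated positions of the last $\lfloor N/2\rfloor$ auxiliary vertices.

\item For each $k\in\{0,\ldots,q\}$, form $k+1$ grids of open cubes of side $s$ in $\Re^q$. Grid $j\in\{0,\ldots,k\}$ is the standard grid, shifted by $js/(k+1)$ in every coordinate. Retain the cubes whose centers have norm at most $2$ and lie within $5h$ of $Y$.

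\item Let $K_k$ be the nerve of the retained cubes. Its vertices are the cubes, and its simplices are the sets of cubes with a common point, so $\dim K_k\leq k$. Metrize $K_k$ by the $1$-norm of barycentric coordinates. Let $\ctr:K_k\rightarrow\Re^q$ send each cube to its center and be affine on simplices.

\item Call $K_k$ {\em separable}\/ if there exists a Lipschitz $F:K_k\rightarrow\Re^d$ such that
\begin{equation}
\|\ctr(a)-\ctr(b)\|\geq20h\quad\text{implies}\quad\|F(a)-F(b)\|\geq2 .
\label{eq:sep}
\end{equation}
Only finitely many families of cubes can be retained, so we fix one such $F$ in advance for each separable nerve. Select the largest $k$ for which $K_k$ is separable. The finite set $K_0$ always qualifies.

\item For each cube $Q$ in the selected $k+1$ grids, let $\lambda_Q(y)$ be the distance from $y$ to the complement of $Q$. Draw $T$ uniformly from $[0,s)^q$ and set
\[
\Lambda(y)=\sum_Q\lambda_Q(y),\qquad
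\nu(y)=\sum_Q\frac{\lambda_Q(y)}{\Lambda(y)}\,Q,\qquad
z(y)=F(\nu(y+T)).
\]
Set $z(y)=0$ if the last expression is undefined. Represent vertex $i$ by $z_i=z(\hat\ell_i)$.

\end{enumerate}

We call this procedure the {\em nerve rule}.

\begin{lemma}
Suppose that the Hausdorff distance between $Y$ and $\M$ is at most $2h$. Let $y,y'\in\Re^q$ lie within $h$ of $x,x'\in\M$ respectively, and suppose that $\Lambda(y+T)$ and $\Lambda(y'+T)$ are positive. Then
\begin{itemize}
\item[(a)] $\Delta(x,x')\geq\delta$ implies $\|z(y)-z(y')\|\geq2$; and
\item[(b)] $\|z(y)-z(y')\|\leq C\|y-y'\|/\Lambda(y+T)$.
\end{itemize}
Furthermore, for every $y\in\Re^q$,
\begin{itemize}
\item[(c)] if $\kappa<\infty$, then $\Pr(\Lambda(y+T)\leq\eta)\leq C\eta^\kappa$ for all $\eta\geq0$, where the probability refers to $T$; if $\kappa=\infty$, then $\Lambda(y+T)\geq c$.
\end{itemize}
The constants depend only on $q$, $d$, and $\delta$.
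\label{lm:nerve}
\end{lemma}

\subparagraph{Proof}
Each cube has diameter $h$, and $\|y+T-x\|\leq2h$. Hence every cube that contains $y+T$ has its center within $5h$ of $Y$ and is retained. Thus $\nu(y+T)$ belongs to the nerve, and
\begin{equation}
\|\ctr(\nu(y+T))-x\|\leq5h/2 .
\label{eq:move}
\end{equation}
If $\Delta(x,x')\geq\delta$, then $\|x-x'\|\geq25h$ by (\ref{eq:chord}), and (a) follows from (\ref{eq:sep}).

Each $\lambda_Q$ is $1$-Lipschitz, and at most $k+1$ of them are nonzero at any point. Therefore
\[
\|\nu(y+T)-\nu(y'+T)\|_1\leq4(k+1)\|y-y'\|/\Lambda(y+T).
\]
As $F$ belongs to a fixed finite list of Lipschitz maps, (b) follows.

For (c), we claim that $K_k$ is separable whenever $k<\kappa$. The image of $\ctr$ lies within $8h$ of $\M$, so $g=\pi\circ\ctr$ is defined, and $\|\ctr(a)-\ctr(b)\|\geq20h$ implies $\Delta(g(a),g(b))\geq4h$. Because $(K_k,g,4h)$ is not an obstacle, some continuous map to $\Re^d$ separates all such pairs. These pairs form a compact set, so their images are a positive distance apart. Piecewise affine approximation and rescaling then give (\ref{eq:sep}).

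The selected $k$ is thus at least $\min\{\kappa-1,q\}$. Suppose that $\Lambda(y+T)\leq\eta<s/(2k+2)$. For each of the $k+1$ grids, some coordinate of $y+T$ is within $\eta$ of a wall of that grid. Parallel walls of different grids are at least $s/(k+1)$ apart, so the $k+1$ coordinates are distinct. This is impossible if $k=q$. In general it has probability at most $(2q\eta/s)^{k+1}$. Larger values of $\eta$ are accommodated by increasing $C$.
\hfill $\Box$

\bigskip

Apply Lemma~\ref{lm:ase} with $\epsilon=h/2$. Except with probability $Ce^{-cN}$, its conclusion holds, the last $\lfloor N/2\rfloor$ auxiliary positions are $h$-dense in $\M$, and each of their estimates lies within $h$ of $Om_i$. We call this the {\em good event}. On it, the hypothesis of Lemma~\ref{lm:nerve} holds for the rotated manifold $O\M$. Rotation affects neither $\kappa$ nor our constants, so we take $O=I$. A vertex with $\|\hat{x}-Wx\|\leq h/2$ then has $\|\hat{x}-x\|\leq h$.

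\subparagraph{Remark}
If $\kappa=\lceil d/2\rceil$, then Step~4 requires no search. Take $k=\lceil d/2\rceil-1$, send the $i$th cube to $(i,i^2,\ldots,i^d)$, and extend affinely. The points $a,b$ in (\ref{eq:sep}) lie in disjoint simplices, which have at most $2k+2\leq d+1$ vertices in all. The images of these vertices are affinely independent, so (\ref{eq:sep}) holds after rescaling. In particular, whenever $d<p$, the optimal rates below are attained by placing each vertex at a weighted average of $\lceil d/2\rceil$ points on the moment curve.

\subsection{Of the nomination risk}

The link between rankings and continuous maps is an elementary identity. If $Z_1,Z_1',Z_2,Z_2'$ are independent bounded random vectors and $Z_i'$ is distributed as $Z_i$, then
\begin{equation}
2\,\E\|Z_1-Z_2\|^2-\E\|Z_1-Z_1'\|^2-\E\|Z_2-Z_2'\|^2=2\,\|\E Z_1-\E Z_2\|^2 .
\label{eq:energy}
\end{equation}

\begin{theorem}
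There exists a constant $C_1$ such that the following hold whenever $n\geq2$ and
\[
C_1\max\left\{\left(\frac{\log n}{n}\right)^{1/p},\left(\frac{\log n}{N}\right)^{1/2}\right\}\leq\rho\leq\frac{\delta}{4}.
\]
\begin{itemize}
\item[(a)] Let $\kappa<\infty$. With probability at least $1-1/n$, every configuration $z_1,\ldots,z_n\in\Re^d$ misranks at least $c\rho^\kappa n$ vertices. Indeed, that many vertices must be deleted to remove all inversions. If $d<p$, then the bound holds in the form $c(\rho/\delta)^{\lceil d/2\rceil}n$, with $c$ independent of $\delta$.
\item[(b)] Let $\kappa<\infty$. The expected fraction of vertices misranked by the nerve rule is at most $C\rho^\kappa$.
\item[(c)] Let $\kappa=\infty$ and $\rho\leq c$. With probability at least $1-Cne^{-cN}$, the nerve rule misranks no vertex.
\end{itemize}
\label{thm:nominate}
\end{theorem}

\subparagraph{Proof}
Apply Chernoff's inequality to the balls of radius $\rho/4$ about the points of a $(\rho/4)$-net of size at most $C\rho^{-p}$. If $C_1$ is large, then with probability at least $1-1/n$ every open ball of radius $\rho/2$ contains at least $cn\rho^p$ of the $\ell_i$. Assume this event.

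Fix a configuration and a set $D$ of vertices whose deletion removes all inversions. The set of misranked vertices is one example. Let $B$ be the set of $x\in\M$ with $\Delta(x,\ell_i)\geq\rho/2$ for all $i\notin D$. Consider a maximal $\rho$-separated subset of $B$. The open balls of radius $\rho/2$ about its points are disjoint and contain only deleted vertices. Hence $B$ is covered by at most $C|D|/(n\rho^p)$ balls of radius $\rho$.

For $x\notin B$, assign each $i\notin D$ a probability proportional to $(\rho/2-\Delta(x,\ell_i))_+$, and let $F(x)$ be the resulting mean of the $z_i$. Then $F$ is continuous on $\M\setminus B$. Let $x,y\notin B$ with $\Delta(x,y)\geq2\delta$. Draw $i,i'$ from the distribution at $x$ and $j,j'$ from the distribution at $y$, all independently. Then $\Delta(\ell_i,\ell_{i'})\leq\rho$, $\Delta(\ell_j,\ell_{j'})\leq\rho$, and $\Delta(\ell_i,\ell_j)\geq\delta$. No inversion survives, so
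\[
2\|z_i-z_j\|^2>\|z_i-z_{i'}\|^2+\|z_j-z_{j'}\|^2 .
\]
Taking expectations and applying (\ref{eq:energy}), we find that $F(x)\neq F(y)$. Because $\gamma\geq2\delta$, Lemma~\ref{lm:avoid} with $\eta=\rho$ forces
\[
C|D|/(n\rho^p)>c_0\gamma^{-\kappa}\rho^{\kappa-p},
\]
i.e., $|D|\geq c(\rho/\gamma)^\kappa n$. None of these constants depends on $\delta$. If $d<p$, then we may take $\gamma=2\delta$. This proves (a).

For (b), assume the good event and that $\|\hat\ell_i-W\ell_i\|\leq\min\{\rho,h/2\}$ for every $i$. By (\ref{eq:tail}), if $C_1$ is large, these assumptions fail with probability at most
\[
Cne^{-cN\rho^2}\leq C/n\leq C\rho^p\leq C\rho^\kappa .
\]
Almost surely each $\Lambda(\hat\ell_i+T)$ is positive. Lemma~\ref{lm:nerve}(a) then places all distant pairs at least $2$ apart. If $\Delta(\ell_i,\ell_j)\leq\rho$, then $\|\hat\ell_i-\hat\ell_j\|\leq4\rho$. By Lemma~\ref{lm:nerve}(b), vertex $i$ can be misranked only if $\Lambda(\hat\ell_i+T)\leq C\rho$. As $T$ is independent of the graph, Lemma~\ref{lm:nerve}(c) bounds the probability of this event by $C\rho^\kappa$.

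For (c), $\Lambda$ is bounded below. The same argument shows that there are no inversions once $\rho$ and all of the $\|\hat\ell_i-W\ell_i\|$ are less than a small constant.
\hfill $\Box$

\subsection{Of the two-sample risk}

In the testing problem, each latent position induces a distribution on $\Re^d$. The mean of this distribution may be dominated by rare values, so we require a robust measure of location.

\begin{lemma}
For probability measures $\mu_1,\mu_2$ on a fixed finite subset of $\Re^d$, let $b(\mu_1,\mu_2)$ be the probability that independent draws from them are at most $1$ apart. There exist $\epsilon_d>0$, depending only on $d$, and a continuous map $\loc$ from $\{\mu:b(\mu,\mu)\geq1-\epsilon_d\}$ to $\Re^d$, such that $\loc(\mu_1)=\loc(\mu_2)$ implies $b(\mu_1,\mu_2)>\epsilon_d$.
\label{lm:loc}
\end{lemma}

\subparagraph{Proof}
Let $n_d=\lceil4\sqrt{d}\,\rceil^d$ and $\epsilon_d=1/(32n_d)$. Let $u(z)$ be the $\mu$-probability of the closed unit ball about $z$. Reweight $\mu$ by $(2u-1)_+$ and normalize to obtain $\mu'$. The weights lie in $[0,1]$ and have mean at least $1-2\epsilon_d$, so $\mu'\leq2\mu$. Define $\loc(\mu)$ to be the mean of $\mu'$, which is continuous in $\mu$.

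Any two points of positive weight have intersecting unit balls, so the support of $\mu'$ has diameter at most $2$. It can be divided into $n_d$ sets of diameter at most $1/2$. Two independent draws from $\mu'$ fall in the same set with probability at least $1/n_d$, and they are more than $1$ apart with probability at most $4\epsilon_d$. Their mean squared distance is therefore at most
\[
1-\frac{3}{4n_d}+12\epsilon_d=1-12\epsilon_d .
\]
If $\loc(\mu_1)=\loc(\mu_2)$, then (\ref{eq:energy}) gives the same bound for draws from $\mu_1'$ and $\mu_2'$. But $b(\mu_1,\mu_2)\leq\epsilon_d$ would make their mean squared distance at least $1-4\epsilon_d$.
\hfill $\Box$

\bigskip

Along with the simultaneous guarantee, we consider a single problem specified in advance. Under $J_0$, with probability $1/2$ we draw $\ell_1=\ell_2$ from $P$. Otherwise we draw $(\ell_1,\ell_2)$ from $P\times P$, conditioned on $\Delta(\ell_1,\ell_2)\geq\delta$.

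\begin{theorem}
For all sufficiently large $N$, the following hold.
\begin{itemize}
\item[(a)] If $\kappa<\infty$, then every distance rule, for every value of the auxiliary information, satisfies
\[
\sup_{J\in\J}\Risk_N(J)\geq cN^{-\kappa/2}.
\]
\item[(b)] If $\kappa<\infty$, then the nerve rule satisfies
\[
\E\sup_{J\in\J}\Risk_N(J)\leq CN^{-\kappa/2}.
\]
If $\kappa=\infty$, then the bound is $Ce^{-cN}$.
\item[(c)] If $d\leq p+r$, then every distance rule satisfies $\Risk_N(J_0)\geq cN^{-d/2}$, and a random projection achieves $\E\,\Risk_N(J_0)\leq C(\log N/N)^{d/2}$.
\end{itemize}
\label{thm:test}
\end{theorem}

\subparagraph{Proof}
Condition on the auxiliary information. Let $\mu_x$ be the distribution of $f(a_1)$ when $\ell_1=x$. Given the latent positions, $a_1$ and $a_2$ are independent, so the rule declares equality with probability $b(x,y)=b(\mu_x,\mu_y)$. Edge probabilities lie in a compact subset of $(0,1)$. Hence the Kullback--Leibler divergence between the distributions of $a_1$ at $x$ and at $x'$ is at most $CN\Delta(x,x')^2$. By Pinsker's inequality, we can choose $\eta=cN^{-1/2}$ so that moving $x$ and $y$ by at most $\eta$ changes $b(x,y)$ by at most $\epsilon_d/2$. Take $N$ so large that $\eta\leq\delta/2$, and set
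\begin{align*}
B_1&=\{x:b(x,x)<1-\epsilon_d\},\\
B_2&=\{(x,y):\Delta(x,y)\geq2\delta,\ b(x,y)>\epsilon_d\}.
\end{align*}
The map $F(x)=\loc(\mu_x)$ is continuous on $\M\setminus B_1$. By Lemma~\ref{lm:loc},
\begin{equation}
F(x)=F(y)\text{ and }\Delta(x,y)\geq2\delta\quad\text{imply}\quad(x,y)\in B_2 .
\label{eq:collide}
\end{equation}

(a) Let $R^*$ denote the supremum. The distribution under which $\ell_1=\ell_2\sim P$ belongs to $\J$ and has risk at least $(\epsilon_d/2)P(B_1^\eta)$. By (\ref{eq:cover}), $B_1$ is covered by at most $CR^*\eta^{-p}$ balls of radius $\eta$.

Next choose a maximal collection of pairs $(x_1,y_1),\ldots,(x_I,y_I)\in B_2$ for which the $2I$ open balls of radius $\eta$ about the chosen points are disjoint. Let $P_x$ denote $P$ conditioned on the ball about $x$, and let $v=c\eta^p$ be a lower bound for the probabilities of all such balls. The measure
\[
v\sum_{i=1}^I\left(P_{x_i}\times P_{y_i}+P_{y_i}\times P_{x_i}\right)
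\]
is carried by $\{\Delta\geq\delta\}$, and its two marginals are equal and dominated by $P$. Placing the remaining mass on the diagonal produces a member of $\J$ whose risk is at least $Iv\epsilon_d$. Hence $I\leq CR^*\eta^{-p}$.

Let $B$ be the union of $B_1$ and the balls of radius $2\eta$ about the $2I$ chosen points. By maximality, every pair in $B_2$ has a member in $B$. By (\ref{eq:collide}), $F$ separates all pairs in $\M\setminus B$ at distance at least $2\delta$. Yet $B$ is covered by at most $CR^*\eta^{-p}$ balls of radius $2\eta$. Lemma~\ref{lm:avoid} therefore gives $R^*\geq c\eta^\kappa$.

(b) Every $J\in\J$ has first marginal $P$, so
\[
\sup_{J\in\J}\Risk_N(J)\leq\int\left(1-b(x,x)\right)P(dx)+\sup_{\Delta(x,y)\geq\delta}b(x,y).
\]
Assume the good event. There are finitely many possible estimates $\hat{x}$, and for almost every $T$ all of them have $\Lambda(\hat{x}+T)>0$. By Lemma~\ref{lm:nerve}(a) and (\ref{eq:tail}), the second term is at most $Ce^{-cN}$.

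Suppose that $\ell_1=\ell_2=x$. Unless an estimate is more than $h$ from $x$, an error requires $\Lambda(\hat\ell_1+T)\leq C\|\hat\ell_1-\hat\ell_2\|$. Average over $T$ first and apply Lemma~\ref{lm:nerve}(c). By (\ref{eq:tail}), the expectation of the first term is at most
\[
C\,\E\|\hat\ell_1-\hat\ell_2\|^\kappa+Ce^{-cN}\leq CN^{-\kappa/2}.
\]
If $\kappa=\infty$, then such an error requires $\|\hat\ell_1-\hat\ell_2\|\geq c$, which has probability at most $Ce^{-cN}$.

(c) Equip $\M\times\M$ with the maximum of the two distances, and set
\[
B'=(B_1\times\M)\cup(\M\times B_1)\cup B_2 .
\]
By the choice of $\eta$, the $\eta$-neighborhood of $B'$ has $(P\times P)$-measure at most $C\,\Risk_N(J_0)$. As in (\ref{eq:cover}), $B'$ is covered by at most $C\,\Risk_N(J_0)\eta^{-2p}$ balls of radius $\eta$.

Let $\Sigma$ be the $d$-skeleton in Corollary~\ref{cor:odd}. Recall that $\Delta\geq t/2$ on $\Sigma$, and require $\delta\leq t/8$. Define $\Psi(x)=\pi(x+T_0+T_1x)$, where the vector $T_0$ and the matrix $T_1$ are jointly uniform on a ball so small that $\Psi$ moves no point more than $t/8$. The maps $\Psi$ are uniformly Lipschitz. For $(x,y)\in\Sigma$, the linear map
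\[
(T_0,T_1)\mapsto(T_0+T_1x,\,T_0+T_1y)
\]
is onto $\Re^{2q}$, and its least singular value is bounded below on $\Sigma$. Hence $(\Psi(x),\Psi(y))$ falls in any ball of radius $\eta$ with probability at most $C\eta^{2p}$. Using an $\eta$-net of $\Sigma$ as in Lemma~\ref{lm:avoid}, we find that the image of $\Sigma$ meets $B'$ with probability at most $C\,\Risk_N(J_0)\eta^{-d}$.

If this bound were less than $1$, then some image would miss $B'$. By (\ref{eq:collide}), $F(\Psi(x))-F(\Psi(y))$ would be a continuous odd map on $\Sigma$ with no zero, contrary to Corollary~\ref{cor:odd}. Thus $\Risk_N(J_0)\geq c\eta^d$.

Finally, let $\Gamma$ be a $d\times q$ matrix with independent entries uniform on $[-1,1]$. Set $f=\Gamma\hat{x}/t_N$, where $t_N=C'(\log N/N)^{1/2}$, and assume the good event. If $\ell_1=\ell_2$ and $C'$ is large, then (\ref{eq:tail}) bounds the probability of error by $CN^{-d/2}$. Otherwise $\|\hat\ell_1-\hat\ell_2\|\geq\delta/4$, except with probability $Ce^{-cN}$. Given such estimates, $\Gamma(\hat\ell_1-\hat\ell_2)$ has a bounded density, so its norm is at most $t_N$ with probability at most $Ct_N^d$.
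\hfill $\Box$

\subparagraph{Remark}
For $d<p$, a representation that must serve all pairings has exponent $\lceil d/2\rceil$, whereas one that need only serve $J_0$ has exponent $d$. Both risks are polynomial in $N$. The rule that omits the embedding has exponentially small risk in both cases.

\subsection{Of the reconstruction risk}

\begin{theorem}
For all sufficiently large $L$, we have $cL^{-\kappa}\leq R(L)\leq CL^{-\kappa}$ if $\kappa<\infty$, and $R(L)=0$ if $\kappa=\infty$.
\label{thm:recon}
\end{theorem}

\subparagraph{Proof}
Let $\kappa<\infty$, and let $(f,g)$ be admissible. The error $e(x)=\|g(f(x))-x\|$ is $(L+1)$-Lipschitz. Set $B=\{e>2\delta\}$ and $\eta=\delta/(L+1)$, so that $B^\eta\subset\{e>\delta\}$. If $x,y\notin B$ and $f(x)=f(y)$, then $\|x-y\|\leq4\delta$, which implies $\Delta(x,y)<\gamma$ for small $\delta$. Lemma~\ref{lm:avoid} and (\ref{eq:cover}) now give $P(e>\delta)\geq c\eta^\kappa$.

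For the upper bound, perform Steps 2--5 of the nerve rule with $Y=\M$. Given $\eta>0$, Lemma~\ref{lm:nerve}(c) and Fubini's theorem yield a value of $T$ for which
\[
\M_\eta=\{x\in\M:\Lambda(x+T)>\eta\}
\]
has probability at least $1-C\eta^\kappa$. If $\kappa=\infty$, then $\M_\eta=\M$ for small $\eta$. By Lemma~\ref{lm:nerve}(b), $z$ is $(C/\eta)$-Lipschitz on $\M_\eta$. Extend each coordinate to obtain a $(C/\eta)$-Lipschitz map $f$ on $\M$.

Choose finitely many points $a_i$ of the nerve so that the $F(a_i)$ form a $(1/2)$-net of the image of $F$. For $\zeta\in\Re^d$, set
\[
\chi_i(\zeta)=\left(1-\|\zeta-F(a_i)\|\right)_+,\qquad
g(\zeta)=\frac{\sum_i\chi_i(\zeta)\,\ctr(a_i)}{\max\{1/2,\ \sum_i\chi_i(\zeta)\}} .
\]
The map $g$ is Lipschitz and depends on neither $\eta$ nor $T$. By (\ref{eq:sep}), $g(F(a))$ is a convex combination of points within $20h$ of $\ctr(a)$. By (\ref{eq:move}), $e(x)\leq23h<\delta$ on $\M_\eta$. Choosing $\eta=C/L$ completes the proof.
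\hfill $\Box$

\section{Discussion}
\label{discuss}

The oracle of \cite{source} is meant to embody all of the $d$-dimensional Euclidean structure in a support manifold. For the problems studied here, $\kappa(\M,d)$ measures what that structure is worth. When $\kappa$ is finite, as it is for every $d\leq p$, even an oracle must pay a polynomial price for the embedding, and rules that act directly on dissimilarities are better. On the other hand, ignorance of $\M$ costs at most a constant factor among Euclidean rules.

The results bear on the choice of $d$. For $p\geq3$, and for every surface except the sphere, a planar representation has the same order as a partition of $\M$ into small cells. A third dimension at least squares the error rate. Nor is the intrinsic dimension always a natural stopping point. Passing from $d=p-1$ to $d=p$ roughly doubles the exponent for a sphere, but it leaves the exponent unchanged for a torus of even dimension. Theorems \ref{thm:order}, \ref{thm:nominate}(a), and \ref{thm:recon} make no use of the graph, so they apply equally to dimension reduction for point clouds.

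Several qualifications are in order. The price arises because one representation must serve many potential comparisons; two vertices embedded by themselves suffer no distortion. Our rates hold for fixed $\delta$, the constants in the upper bounds may be large, and we have not determined their optimal dependence on $\delta$. The nerve rule separates near pairs from distant pairs, but it makes no attempt to approximate large distances. Whether minimizing stress can attain the same rates is open.

Finally, Theorems \ref{thm:nominate}--\ref{thm:recon} identify the exponent with $\kappa$ for every $\M$ and $d$, but Theorem~\ref{thm:order} does not always evaluate it. From $d=p+r$ until $\M$ embeds in $\Re^d$, we have only bounds in general. When $\kappa>\lceil d/2\rceil$, the optimal rule also relies on a finite list of maps whose existence we have proved without giving a way to compute them. Finer obstructions may close the first gap and suggest how to close the second.

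\section*{Appendix A: Pairs of Points on a Manifold}

The following facts are standard. See \cite{milnor} for characteristic classes, the Thom isomorphism, and the diagonal class, and \cite{hatcher} for cellular cohomology and transfer.

\begin{itemize}

\item[(A1)] The Stiefel--Whitney classes $w_i\in H^i(\M)$ of the tangent bundle determine the dual classes through $(\sum_i w_i)(\sum_i\bar{w}_i)=1$. One has $\bar{w}_0=1$ and $\bar{w}_p=0$, and $\bar{w}_1\neq0$ exactly when $\M$ is nonorientable. If $\M$ embeds smoothly in $\Re^{p+1}$, then $r=0$. If $p\geq2$ is a power of $2$, then real projective space $\mathrm{RP}^p$ has $r=p-1$. Every $\M$ embeds in $\Re^{2p}$ \cite{whitney}.

\item[(A2)] For a space $X$ with an involution $\tau$, let $H^*_\tau(X)$ be the cohomology of the quotient of $X\times S^\infty$ by $(x,s)\mapsto(\tau x,-s)$. Let $\omega\in H^1_\tau(X)$ be the class of this double cover. If $\tau$ is the identity, then $H^*_\tau(X)=H^*(X)[\omega]$. If $X$ is a cell complex whose cells $\tau$ permutes freely, then $H^*_\tau(X)=H^*(X/\tau)$ is computed by invariant cellular cochains. If there is a continuous odd map from $X$ to $\Re^d\setminus\{0\}$, then $\omega^d=0$. Pulling back along the double cover {\em forgets the action}\/ and sends $\omega$ to $0$.

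\item[(A3)] The transfer $\tr:H^*(X)\rightarrow H^*_\tau(X)$ commutes with restriction to invariant subspaces. Forgetting the action sends $\tr\,\zeta$ to $\zeta+\tau^*\zeta$. If $\tau$ is the identity, then $\tr=0$. If $\tau$ permutes cells freely, then $\tr$ is induced by the cochain map $\xi\mapsto\xi+\tau^*\xi$.

\item[(A4)] Let $U=\{\Delta\geq t\}$, with $t$ less than the injectivity radius. The map $v\mapsto(\exp v,\exp(-v))$ identifies the tangent vectors of length less than $t/2$ with the complement of $U$, and carries $v\mapsto-v$ to the exchange $\tau$. The Thom isomorphism gives exact sequences
\[
0\longrightarrow H^{j-p}(\M)\stackrel{\iota}{\longrightarrow}H^j(\M\times\M)\longrightarrow H^j(U)\longrightarrow0,
\]
\[
H^*(\M)[\omega]\stackrel{\iota_\tau}{\longrightarrow}H^*_\tau(\M\times\M)\longrightarrow H^*_\tau(U).
\]
The map $\iota$ is characterized by
\[
\left\langle\iota(\beta)\cdot(u\times v),[\M\times\M]\right\rangle=\left\langle\beta uv,[\M]\right\rangle ,
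\]
which shows that it is injective and has $\tau$-invariant values. The map $\iota_\tau$ raises degrees by $p$. The restriction of $\iota_\tau(\alpha)$ to the diagonal is $\alpha\sum_i w_i\omega^{p-i}$. Forgetting the action sends $\iota_\tau(\alpha)$ to $\iota(\alpha_0)$, where $\alpha_0$ is the coefficient of $\omega^0$ in $\alpha$. Lastly, the complement of $U$ is also a bundle of balls over the first factor. For a subcomplex $K\subset\M$, restricting this bundle gives an exact sequence
\[
H^{j-p}(K)\longrightarrow H^j(K\times\M)\longrightarrow H^j(U\cap(K\times\M)),
\]
whose first map is compatible with $\iota$ under restriction.

\end{itemize}

\end{document}
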